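\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]

\newcommand{\cU}{\mathcal{U}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\Cw}{C^{\mathtt{w}}}
\newcommand{\Cs}{C^{\mathtt{s}}}
\newcommand{\e}{\varepsilon}
\newenvironment{pf}{\par\noindent\emph{Proof:} }
  {\hfill$\blacksquare$\par\smallskip}

\begin{document}

\title{A Short Converse for Binary\\ Causal-Adversary Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider communication over a binary channel whose jammer reads the
$n$ transmitted bits in order and may flip up to $pn$ of them, without
seeing future bits. Sender and receiver share no randomness. Langberg,
Jaggi and Dey showed that the rate is at most $\min\{1-H(p),(1-4p)^+\}$.
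We give a short, self-contained proof. Both terms of the minimum come
from one finite-length inequality, which follows from a count of
prefixes, Markov's inequality and an exact symmetry. The proof covers
deterministic and probabilistic encoders, with uniform or nonuniform
messages from a set of size $2^{O(n)}$, and shows that above this rate
the error probability stays bounded away from zero. The same inequality
gives the sharper bound of Dey, Jaggi, Langberg and Sarwate.
\end{abstract}

\section{Introduction}

Suppose that Alice encodes a message as $n$ bits and sends them to Bob,
while a jammer, Calvin, is allowed to flip $pn$ of the bits. If Calvin
sees the whole codeword before he acts, we are in the setting of
classical coding theory. If he merely adds random noise, Shannon's rate
$1-H(p)$ is achievable. A \emph{causal} jammer lies between the two. He
knows the code, but must settle the fate of each bit before he sees the
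next one.

Langberg, Jaggi and Dey~\cite{LJD} proved that such a jammer can hold
the rate down to
\[
\beta(p)=\min\{1-H(p),\,(1-4p)^+\},
\]
where $H(p)$ is the binary entropy function and $z^+=\max\{z,0\}$. Their
attack is easy to describe. Calvin listens for a while, draws a decoy
codeword that fits what he has heard, and moves the rest of the
transmission halfway towards it. The analysis is harder. For
deterministic encoders it uses Tur\'an's theorem, the Plotkin bound and
a large-deviation estimate. For probabilistic encoders it also
partitions the codewords twice by probability, and it rules out only
exponentially small error probabilities. Later work~\cite{DJLS} removed
the last restriction for uniform messages, through an argument about
many independent decoys.

In this work we show that one decoy and a union bound are enough. We
prove a finite-length lower bound on the error probability, and obtain
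both terms of $\beta(p)$ by choosing its parameters. The encoder may be
probabilistic and the message nonuniform. As in~\cite{LJD}, a nonuniform
message must come from a set of at most exponential size. The bounds on
the rate are not new; our contribution is the proof.

\section{Model}
\label{sec:model}

We use the model and the names of~\cite{LJD}. Logarithms are binary.

\noindent\textbf{Alice:} The message $U$ has distribution $P_U$ on a
finite set $\cU$, and the \emph{rate} is $H(U)/n$. Alice transmits a
codeword $X\in\{0,1\}^n$. In a \emph{deterministic code}, $U$ is uniform
and $X$ is a function of $U$. In a \emph{probabilistic code}, the joint
distribution of $(U,X)$ is arbitrary, subject to $|\cU|\le 2^n$. This
size condition is imposed in~\cite[Section~V]{LJD}, and some such
condition is necessary (see the end of Section~\ref{sec:proof2}). Our
theorems state what they need in its place.

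\noindent\textbf{Calvin/Channel:} Calvin knows the code, including
$P_U$, and has private randomness $J$ independent of $(U,X)$. The
channel outputs
\[
Y_i=X_i\oplus g_i(X_1,\dots,X_i,J),\qquad i=1,\dots,n.
\]
His strategy $(g_1,\dots,g_n)$ is \emph{admissible} if it flips at most
$pn$ bits for every input word and every value of $J$.

\noindent\textbf{Bob:} From $Y$ and his own independent coins, Bob
computes an estimate $\hat U$ of the message.

\noindent\textbf{Code parameters:} The error probability $\Pe$ of a code
is the supremum of $\Pr[\hat U\ne U]$ over admissible strategies. A rate
$R$ is \emph{weakly achievable} if, for each $\delta>0$, there are codes
of rate at least $R-\delta$ for all large $n$ with $\Pe\to0$. It is
\emph{strongly achievable} if $\Pe$ can moreover be made exponentially
small in $n$. The suprema of these rates are the weak capacity $\Cw$ and
the strong capacity $\Cs$, so that $\Cs\le\Cw$.

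\section{Related work and our results}

The two theorems of~\cite{LJD} state that $\Cw\le\beta(p)$ for
deterministic codes and that $\Cs\le\beta(p)$ for probabilistic codes.
The closest later work is by Dey, Jaggi, Langberg and
Sarwate~\cite{DJLS}, who let Calvin ``babble'' (add noise) before he
pushes. For uniform messages and probabilistic encoders they obtain a
sharper bound on the weak capacity, which Chen, Jaggi and
Langberg~\cite{CJL15} showed to be tight. The proof in~\cite{DJLS}
bounds the entropy of the message given a prefix, deduces that
$\Theta(1/\e)$ independent decoys have distinct messages with
probability $\e^{O(1/\e)}$, and applies the Plotkin and Chernoff bounds.
Here $\e$ is the excess rate. The converses in~\cite{CJL19,SRL} follow
the same plan, and the one in~\cite{ZJLS} uses a generalized Plotkin
bound. The area is surveyed in~\cite{survey}, whose exposition we have
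not compared with ours.

For $p>1/4$, where the capacity is zero, Guruswami and
Smith~\cite[Appendix~C]{GS} have a simpler argument. They mix the
transmitted word with an independent codeword, and control the number of
flips through the fact that the expected distance between the two is at
most $n/2$. We extend their idea to positive rates.

Our first result holds at every block length and for every encoder.

\begin{theorem}[Finite length]
\label{the:finite}
Let $\ell,t,s$ be nonnegative integers with $t\le\ell\le n$ and
$t+s\le pn$. If $P_U(u)\le\mu$ for every message $u$, then
\begin{equation}
\label{eq:main}
2\Pe\;\ge\;1-\frac{n-\ell}{4s+2}-\frac{\mu\,2^{\ell}}{\binom{\ell}{t}}.
\end{equation}
\end{theorem}

The second contains both theorems of~\cite{LJD}, with the weak capacity
in place of the strong one for probabilistic codes.

\begin{theorem}[Capacity]
\label{the:cap}
Fix $p\in[0,1]$, $K>0$ and $R>\beta(p)$. There is a $c>0$ such that, for
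all large $n$, every code with $H(U)\ge Rn$ and $|\cU|\le2^{Kn}$ has
$\Pe\ge c$, whatever its encoder. In particular, for both deterministic
and probabilistic codes,
\[
\Cs\le\Cw\le\min\{1-H(p),(1-4p)^+\}.
\]
\end{theorem}

\subsection{Outline of proof techniques}

Calvin needs his decoy to be close to Alice's codeword and to belong to
a different message. The first event is only guaranteed a probability of
order $\e$. An estimate of Shannon entropy guarantees no more for the
second, and two such events need not intersect. This is the obstacle met
by the partitions in~\cite{LJD} and by the many decoys in~\cite{DJLS}.

We bound directly the probability that the two messages coincide. When
no message is too likely, it is exponentially small and can simply be
subtracted. Closeness then needs only a first moment. We also have
Calvin flip \emph{every second} disagreement with the decoy, rather than
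a random half of them, which removes the need for a concentration bound.
A general message distribution is handled at the end, by conditioning on
the unlikely messages.

The ingredients have earlier sources. Drawing the decoy from the
posterior distribution is from~\cite{LJD}, and babbling with a random
pattern of fixed weight is from~\cite{DJLS}. Claim~\ref{cl:same} is a
standard estimate for guessing with side information (see,
e.g.,~\cite{DORS}); posterior collision probabilities also appear in a
recent converse for authentication~\cite{BPDK}. Claim~\ref{cl:far} is
Plotkin's averaging~\cite{Plotkin} as used in~\cite{GS}, here
conditioned on the prefix. Claim~\ref{cl:swap} is the symmetrization
argument for arbitrarily varying channels~\cite{Ahl,CN}. A single coin
that selects which half of a word to corrupt is used for large alphabets
in~\cite{DJL}.

\section{Proof of Theorem~\ref{the:finite}}

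Let $W$ be the last $n-\ell$ bits of $X$. Calvin proceeds in three
steps.
\begin{enumerate}
\item \emph{Babble.} He flips a uniformly random set of exactly $t$ of
the first $\ell$ positions. Let $A\in\{0,1\}^\ell$ be the prefix that
Bob receives.
\item \emph{Draw.} On seeing $A=a$, he uses fresh randomness to draw
$(U',W')$ from the conditional distribution of $(U,W)$ given $A=a$. (If
$\Pr[A=a]=0$, any pair will do.) He also tosses a fair coin
$B\in\{0,1\}$.
\item \emph{Push.} As the bits of $W$ arrive, he numbers the positions
where $W$ and $W'$ disagree $1,2,3,\dots$. He flips the $k$th of them
when $k\equiv B\pmod 2$, and stops after $s$ such flips.
\end{enumerate}
The strategy is causal and never flips more than $t+s\le pn$ bits, so it
is admissible. By construction, $(U,W)$ and $(U',W')$ are independent
and identically distributed given $A$, and $B$ is independent of all of
these. Let $D$ be the Hamming distance between $W$ and $W'$.

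We first show that the decoy seldom carries Alice's message.

\begin{claim}
\label{cl:same}
$\Pr[U=U']\le\mu\,2^\ell/\binom{\ell}{t}$.
\end{claim}

\begin{pf}
Whatever Alice sends, $A$ is uniform on a set of $\binom{\ell}{t}$
words. Hence $\Pr[U=u,A=a]\le\mu/\binom{\ell}{t}$ for all $u$ and $a$.
Summing over $u$ and over the at most $2^\ell$ possible prefixes $a$,
\begin{align*}
\Pr[U=U']&=\sum_{a,u}\Pr[U=u,A=a]\,\Pr[U'=u\mid A=a]\\
&\le\frac{\mu}{\binom{\ell}{t}}\sum_a\sum_u\Pr[U'=u\mid A=a]
\le\frac{\mu\,2^\ell}{\binom{\ell}{t}}.
\end{align*}
\end{pf}

Next we bound the probability that the decoy is out of reach.

\begin{claim}
\label{cl:far}
$\Pr[D>2s]\le(n-\ell)/(4s+2)$.
\end{claim}

\begin{pf}
Given $A$, the bits $W_i$ and $W_i'$ are independent and equal $1$ with
the same probability $q$. They differ with probability
$2q(1-q)\le1/2$. So $\mathbb{E}D\le(n-\ell)/2$, and Markov's inequality
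applied to the event $D\ge2s+1$ gives the claim.
\end{pf}

Outside these two events, Bob errs at least half of the time.

\begin{claim}
\label{cl:swap}
The event $G=\{U\ne U',\ D\le2s\}$ satisfies
$\Pr[G]\le2\Pr[\hat U\ne U]$.
\end{claim}

\begin{pf}
On $G$, at most $s$ of the numbers $1,\dots,D$ have the parity of $B$,
so the push is not cut short. Bob then receives $A$, followed by the
word that equals $W$ and $W'$ where they agree, and at their $k$th
disagreement equals $W'$ if $k\equiv B\pmod2$ and $W$ otherwise.
Consider the exchange
\[
(A,U,W,U',W',B)\longmapsto(A,U',W',U,W,1-B).
\]
It preserves the joint distribution and the event $G$. By the
description just given, on $G$ it also preserves Bob's received word.
Bob's coins are independent of these variables, so
\[
\Pr[G,\ \hat U\ne U]=\Pr[G,\ \hat U\ne U'].
\]
On $G$ the estimate $\hat U$ differs from at least one of $U$ and $U'$.
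The two equal probabilities therefore add up to at least $\Pr[G]$.
\end{pf}

Together the claims give
\[
2\Pe\ge\Pr[G]\ge1-\Pr[D>2s]-\Pr[U=U'],
\]
and~\eqref{eq:main} follows.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{the:cap}}
\label{sec:proof2}

We begin with a Fano-type estimate, of the kind used
in~\cite[Lemma~3]{DJLS}. It says that high entropy forces a constant
share of the probability onto unlikely messages.

\begin{lemma}
\label{lem:light}
Let $H(U)\ge Rn$, $|\cU|\le2^{Kn}$ and $0<r<R$. Put
$L=\{u:P_U(u)\le2^{-rn}\}$ and $\theta=\Pr[U\in L]$. Then
$\theta\ge(R-r-1/n)/K$.
\end{lemma}

\begin{pf}
At most $2^{rn}$ messages lie outside $L$. Revealing first whether
$U\in L$, which costs at most one bit, gives
$Rn\le H(U)\le1+(1-\theta)rn+\theta Kn\le 1+rn+\theta Kn$.
\end{pf}

Fix $r$ with $\beta(p)<r<R$. For large $n$ the lemma gives
$\theta\ge(R-r)/(2K)$. Apply Theorem~\ref{the:finite} to the same
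encoder and decoder, with the message conditioned to lie in $L$ and with
$\mu=2^{-rn}/\theta$. Admissibility does not depend on the message
distribution, so Calvin can use the resulting strategy against the
original code. Its error probability there is at least $\theta$ times
the conditional one. Thus, for all $\ell,t,s$ as in
Theorem~\ref{the:finite},
\begin{equation}
\label{eq:light}
2\Pe\;\ge\;\theta\Bigl(1-\frac{n-\ell}{4s+2}\Bigr)
-\frac{2^{\ell-rn}}{\binom{\ell}{t}}.
\end{equation}
It remains to choose the parameters so that the bracket has a positive
limit and the last term tends to $0$. We use the standard estimate
\begin{equation}
\label{eq:binom}
\binom{\ell}{t}\ge\frac{2^{\ell H(t/\ell)}}{\ell+1},
\end{equation}
which holds because $\binom{\ell}{t}2^{-\ell H(t/\ell)}$ is the largest
of the $\ell+1$ probabilities of the binomial distribution with
parameters $\ell$ and $t/\ell$.

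\emph{If $r>1-H(p)$, Calvin only babbles.} Take $\ell=n$,
$t=\lfloor pn\rfloor$ and $s=0$. The bracket equals $1$.
By~\eqref{eq:binom} the last term is at most
$(n+1)2^{n(1-H(t/n)-r)}$, which tends to $0$.

\emph{Otherwise, Calvin only waits and pushes.} Now $(1-4p)^+<r\le1$,
and in particular $p>0$. Fix $\lambda$ with $(1-4p)^+<\lambda<r$, and
take $\ell=\lfloor\lambda n\rfloor$, $t=0$ and $s=\lfloor pn\rfloor$.
The bracket tends to $1-(1-\lambda)/(4p)>0$. The last term is at most
$2^{(\lambda-r)n}$, which tends to $0$.

In both cases, for large $n$, $\Pe$ is at least a positive constant
depending only on $p$, $R$ and $K$.

For the statement about capacity, recall that a probabilistic code has
$|\cU|\le2^n$. A deterministic code has a uniform message, so if its
rate is at least $R$, then~\eqref{eq:light} holds with $\theta=1$
whatever the size of $\cU$. In neither class can codes of rate at least
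$R>\beta(p)$ have $\Pe\to0$. Hence $\Cw\le\beta(p)$.
\hfill$\blacksquare$

\smallskip
Dividing the budget between the two phases gives the bound
of~\cite{DJLS}, here also for nonuniform messages.

\begin{corollary}
Let $0\le\bar p\le p\le1/4$, and suppose that $\alpha=1-4(p-\bar p)$ is
positive. Then Theorem~\ref{the:cap} holds with the upper bound
$\beta(p)$ replaced by $\alpha(1-H(\bar p/\alpha))$.
\end{corollary}

\begin{pf}
The case $\bar p=p$ was treated above, so let $\alpha<1$. Note that
$\bar p\le\alpha$. Fix $r$ with $\alpha(1-H(\bar p/\alpha))<r<R$. By
continuity there is a $\lambda\in(\alpha,1)$ with
$\lambda(1-H(\bar p/\lambda))<r$. In~\eqref{eq:light} take
$\ell=\lfloor\lambda n\rfloor$, $t=\lfloor\bar pn\rfloor$ and
$s=\lfloor(p-\bar p)n\rfloor$. The bracket tends to
$1-(1-\lambda)/(1-\alpha)>0$, and the last term tends to $0$
by~\eqref{eq:binom}.
\end{pf}

\noindent\textbf{Remark (size of the error):} Let $0<p\le1/4$ and
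$\e>0$, and let the message be uniform, of rate $R=1-4p+\e\le1$. Taking
$\ell=\lfloor Rn-\sqrt n\rfloor$, $t=0$ and $s=\lfloor pn\rfloor$
in~\eqref{eq:main} gives
\[
\Pe\ge\frac{\e}{8p}-o(1)
\]
for every encoder. The corresponding bounds are $\e/(512p)$ for
deterministic encoders in~\cite{LJD}, and $\e^{O(1/\e)}$ for
probabilistic encoders in~\cite{DJLS}.

\smallskip
\noindent\textbf{Remark (size of the message set):} The restriction on
$|\cU|$ cannot simply be dropped. Give one message probability
$1-2^{-n}$, and spread the rest uniformly over
$2^{\lceil Rn2^n\rceil}$ others. Then $H(U)\ge Rn$, yet a decoder that
always outputs the first message errs with probability $2^{-n}$. If the
error is instead averaged with equal weights over $\cU$, no restriction
is needed. One may then take $U$ uniform, and since
$|\cU|\ge2^{Rn}$, inequality~\eqref{eq:light} holds with $\theta=1$.

\section{Conclusions}

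The bound $\min\{1-H(p),(1-4p)^+\}$ and its refinement in~\cite{DJLS}
follow from the single inequality~\eqref{eq:main}, for any encoder and
any message distribution on $2^{O(n)}$ messages. The two subtracted
terms in that inequality correspond to the two ways in which a decoy can
fail: it may be too far away, or it may carry the true message.

We have not addressed achievability, for which see~\cite{CJL15}. It
would be interesting to know whether the converse for general causal
channels in~\cite{ZJLS} can be shortened in a similar way. There the
cost of a push need not be a Hamming distance, so Claim~\ref{cl:far}
would need a substitute.

\end{document}
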